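# Stability and Backlog of Start-Barrier Parallel Systems with Known Task Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A start barrier forces the $k$ tasks of a parallel job to begin together on $k$ of $s$ workers, although each task frees its worker as soon as it ends. When jobs are served in order of arrival, workers that finish early must wait. For exponential tasks this is known to shrink the stability region for every $k\ge2$. We ask whether the loss is inherent in the barrier, or whether a non-preemptive scheduler that knows the task sizes can remove it by reordering the jobs.

We assume Poisson arrivals and iid task sizes. For exponential tasks, every utilization $\varrho<1$ can be stabilized if and only if $s\ge k^2$, and we find the maximum stable utilization exactly for all $s>k^2-k$. For any continuous task distribution, full utilization needs at least $k(k+1)/2$ workers, and a uniform distribution attains this number. For any task density $f$ with mean one and bounded hazard rate there is a sharp threshold as $k\to\infty$ with $s/k^2\to\sigma\in(0,\infty)$. The lost capacity is exponentially small in $k$ if $\sigma>\|f\|_\infty$, and is of order $k$ workers if $\sigma<\|f\|_\infty$. The recovered capacity is paid for in backlog. For exponential tasks and fixed $s\ge k^2$, the least mean backlog as $\varrho\to1$ lies between order $(1-\varrho)^{-(k-1)}$ and $(1-\varrho)^{-k-o(1)}$.

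## I. Introduction

Consider $s$ **workers** serving a stream of **jobs**, each made of $k$ **tasks**. Under a **start barrier** all tasks of a job begin at one instant, which we call the **launch** of the job. In a **1-barrier** system each worker is released when its own task ends. In a **2-barrier** system the $k$ workers are held until the whole job ends. Both constraints occur in distributed machine learning.

Walker and Fidler [1] study these systems under first-come first-served (FCFS) scheduling. With exponential tasks, the maximum stable utilization of the 1-barrier system is

$$
\varrho_{\rm FCFS}=\frac{k}{s(H_s-H_{s-k})}=\frac{k}{k+\sum_{i=1}^{k-1}\frac{i}{s-i}}, \tag{1}
$$

where $H_s$ is the $s$th harmonic number. For $s\gg k$ the loss is about $(k-1)/2$ workers. They treat the idle periods behind this loss as a necessary consequence of the barrier.

With two barriers the loss is unavoidable, since a job blocks the same amount of worker time wherever it is placed. With one barrier the idle time depends on how the jobs fit together. Task sizes can often be predicted, for example from batch sizes. A **size-aware** scheduler could then try to order the jobs so that workers become free $k$ at a time.

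There is reason to doubt that this can be done without loss. Every task would have to end at a launch. Each job brings $k$ independent continuous sizes but only one launch time, and no job may be left out. There is also a rate constraint. With exponential tasks of mean one, a fully used system launches jobs at rate $s/k$, while a fresh job loses its first task at rate $k$. This suggests that $s\ge k^2$ is necessary.

In this paper we show that this rate constraint is the only obstacle. For exponential tasks, a start barrier costs a size-aware scheduler no capacity exactly when $s\ge k^2$. The proof couples the jobs so that they always lose tasks in sets of $k$, while each job taken alone keeps its correct distribution. We then show that the same comparison of rates locates the threshold, asymptotically in $k$, for every task distribution with finite mean and bounded hazard rate. For exponential tasks and $k\ll s\ll k^2$ we find that reordering gains nothing to first order. Finally, again for exponential tasks, we bound the backlog that a scheduler needs in order to operate near full utilization.

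### A. Related Systems and Methods

*1) Queues with start barriers.* The 1-barrier queue goes back to Green [2], and Federgruen and Green [3] approximate it for general service times. The order statistic in (1) also gives the iteration time of partially asynchronous stochastic gradient descent [4]. Stability regions and delay bounds for barrier systems appear in [5] and, with redundant and heterogeneous jobs, in [1]. None of these works orders jobs by their task sizes. We know of no earlier result on the stability region when this is allowed.

*2) Multiserver jobs.* In the multiserver-job model a job releases all of its servers together, as in a 2-barrier system. Baccelli et al. [6] express its FCFS stability threshold as the growth rate of a saturated system, following [7]. Our Lemma 1 is a reduction of the same kind. Yao, Kowalik and Grosof [8] give throughput-optimal policies for continuously distributed resource requirements and unobserved durations. There the widths of the jobs must fit together. Here all widths are equal, and the durations must fit.

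*3) Perfect packing.* Probabilistic bin packing asks which item distributions can be packed with negligible waste [9], [10], and Courcoubetis and Weber [11] connect this question to stability. That literature, like the theory of complete mixability [12], proves packing results by constructing dependent variables with prescribed marginals. We borrow this principle. Our constructions use Madow's systematic sampling [13]. The concentration bound in Section III is a continuous-time analogue of the inequalities of Finner [14] and Gavinsky et al. [15].

## II. Stability with Size-Aware Scheduling

Throughout, $s\ge k\ge2$. Jobs arrive in a Poisson process of rate $\lambda$. Task sizes are positive, iid and independent of the arrivals, with distribution function $F$ and tail $\bar F=1-F$. We choose the time unit so that their mean is one, and the utilization is $\varrho=k\lambda/s$. We identify job $j$ with its sorted task sizes $X_{j,1}\le\dots\le X_{j,k}$ and write $P$ for the law of this vector.

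A policy learns the task sizes of a job when it arrives and may launch waiting jobs in any order. It may not preempt or cancel tasks. Let $B_n$ be the number of waiting jobs found by the $n$th arrival. The system is **stable** if the sequence $(B_n)$ is tight. Let $\varrho^*$ be the supremum of the utilizations at which some policy is stable, and let

$$I^*=s(1-\varrho^*)$$

be the lost capacity, measured in workers. Table I summarizes the results.

**Table I. Stability under size-aware scheduling**

| Task distribution | Workers | Result |
|---|---|---|
| exponential | $s\ge k^2$ | $\varrho^*=1$ |
| exponential | $s<k^2$ | $\varrho^*\le\frac{k^2(s-1)}{(k^2-1)s}<1$, bound attained if $s>k^2-k$ |
| exponential | $k\ll s\ll k^2$ | $I^*\sim k/2$, as under FCFS |
| continuous | $s<k(k+1)/2$ | $\varrho^*<1$ |
| uniform on $[0,2]$ | $s=k(k+1)/2$ | $\varrho^*=1$ |
| bounded hazard rate | $s/k^2\to\sigma>\Vert f\Vert_\infty$ | $I^*\le e^{-ck}$ |
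| bounded hazard rate | $s/k^2\to\sigma\in(0,\Vert f\Vert_\infty)$ | $I^*=\Theta(k)$ |

### A. Stability and Makespan

Suppose finitely many jobs are all available at time zero. We use two elementary facts about their schedules.

**(G)** For a given order, the *greedy* schedule launches each job as soon as its predecessor has been launched and $k$ workers are free. No schedule with that order launches any job earlier. This follows by induction: if the first $j-1$ jobs start no later under the greedy schedule, it has $k$ free workers by the time the other schedule launches job $j$.

**(L)** If every task size of job $j$ changes by at most $\delta_j$, the jobs can be scheduled with a makespan at most $\sum_j\delta_j$ larger. To see this, number the jobs in launch order, keep their workers, and postpone job $j$ by $\sum_{i<j}\delta_i$.

Let $C_n$ be the least makespan of jobs $1,\dots,n$. Least makespans are subadditive, so the subadditive ergodic theorem gives a constant $\tau$ with $C_n/n\to\tau$ almost surely and in mean. The idle worker time per job is

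$$w=s\tau-k\ge0 .$$

A greedy schedule keeps at least $s-k+1$ workers busy until its last launch. Hence

$$
\tau\le\frac{k}{s-k+1},\qquad w\le\frac{k(k-1)}{s-k+1}. \tag{2}
$$

**Lemma 1.** *Some policy is stable if $\lambda\tau<1$, and none is stable if $\lambda\tau>1$. Thus*

$$\varrho^*=\frac{k}{s\tau}=\frac{k}{k+w},\qquad I^*=\frac w\tau\le k-1 .$$

*Proof.* If $\lambda\tau<1$, choose $N$ with $\mathsf E C_N<N/\lambda$. The **batch policy** collects arrivals in batches of $N$ and runs the batches one after another, each with least makespan. The batches form a GI/GI/1 queue with load below one, so $(B_n)$ is tight.

Conversely, take any policy and let $A(n)$ be the $n$th arrival time. Keep all launches made before $A(n)$. When those jobs have ended, run the rest of the first $n$ jobs one at a time. This schedule has makespan at most

$$
A(n)+\text{the sum of the $B_n+2$ largest of } X_{1,k},\dots,X_{n,k}. \tag{3}
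$$

If the policy is stable, then $B_n/n\to0$ almost surely along a subsequence. The $X_{j,k}$ are iid and integrable, so the sum in (3) is $o(n)$ along that subsequence. Therefore $\tau\le1/\lambda$. ∎

Both knowledge and reordering are needed to improve on FCFS. If jobs are chosen without regard to their sizes, they are iid in launch order, and (G) shows that the throughput is at most that of FCFS.

### B. Accounting for Idle Time

Take an optimal schedule of $n$ jobs and number them so that their launch times are $0=t_1\le\dots\le t_n$. Put $t_{n+1}=C_n$. For a task of size $x$ in job $j$, its **span** is the least $\ell\ge1$ with $t_{j+\ell}\ge t_j+x$, and its **slack** is $t_{j+\ell}-t_j-x$. Let $S_j$ and $w_j$ be the total span and total slack of job $j$.

**Lemma 2.** *Almost surely, as $n\to\infty$,*

$$\sum_j S_j\le sn,\qquad \sum_j w_j\le(w+o(1))\,n .$$

*Proof.* A task of job $j$ with span $\ell$ is running at each of $t_j,\dots,t_{j+\ell-1}$, and at most $s$ tasks run at any time. This gives the first bound. No launch occurs in $[t_j+x,t_{j+\ell})$, so the task's worker is idle there. On each worker these intervals are disjoint, and the total idle time is $sC_n-\sum_{j,i}X_{j,i}=(w+o(1))n$. ∎

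The first count is the one behind the average theorem for juggling patterns [16]. When we apply the lemma, we use the law of large numbers for sums of a fixed function of each job. Such sums do not depend on the launch order.

### C. Templates and Coupled Systems

To construct good schedules we allow the jobs to be dependent.

**Definition 1 (Template).** A template is a random finite schedule whose jobs $Y_j$ satisfy $\mathsf E\sum_j\phi(Y_j)=\kappa\int\phi\,dP$ for all measurable $\phi\ge0$, where $\kappa\in(0,\infty)$ is the expected number of jobs.

**Lemma 3.** *If a template has makespan $C$, then $\tau\le\mathsf E C/\kappa$.*

*Proof.* Run $M$ independent copies of the template one after another, and let $N_M$ be their total number of jobs. Almost surely $N_M/M\to\kappa$, and the empirical law of these jobs converges to $P$ weakly and in first moment. It therefore converges in the Wasserstein distance $W_1$. The same holds for the first $N_M$ jobs of an independent iid sequence.

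An optimal transport between two empirical laws of equal size can be taken to be a bijection. So the two sets of jobs can be matched with total distance $o(M)$. By (L), $C_{N_M}\le M\,\mathsf EC+o(M)$. ∎

The proof is constructive. One simulates the template, matches the real jobs to it at least cost, and launches them greedily in the template's order.

Now let $F$ have density $f$ and hazard rate $h=f/\bar F\le\bar h<\infty$.

**Definition 2 (Coupled system).** A coupled system is a jump process on the $s$ workers in which the running tasks form **groups**. A group is either the remainder of a launched job or a single **dummy** task. Given the entire past, a group $g$ with $r_g$ tasks of age $a_g$ loses one task, chosen uniformly, with intensity

$$q_g=r_g\,h(a_g).$$

A group never loses two tasks at once, but different groups may lose tasks at the same instant. At time zero, and at each instant when tasks end, at most one job is launched.

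**Lemma 4.** *In a coupled system each job has law $P$, conditionally on the past at its launch. If $N(T)$ is the number of launches in $[0,T]$, then*

$$\frac1\tau\ge\limsup_{T\to\infty}\frac{\mathsf EN(T)}{T}.$$

*Proof.* The intensity of a job's completions depends only on that job's own history, and it equals the intensity generated by $k$ iid tasks with law $F$. Such an intensity determines the law of a point process given its initial $\sigma$-field [17]. This proves the first claim.

The event that a job is launched by time $T$ belongs to the past at its launch. Hence the jobs launched in $[0,T]$, with the dummies deleted, form a template with $\kappa=\mathsf EN(T)$. Let $e(y)=\int_y^\infty\bar F$, which tends to zero. The launch intensity is at most $s\bar h$. Summing the expected overshoots of all tasks past $T$, the expected makespan is at most

$$T+k+ks\bar h\int_0^Te(y)\,dy=T+o(T).$$

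Now apply Lemma 3. ∎

We decide which groups lose tasks together by **systematic sampling** [13]. Suppose $p_g\in[0,1]$ have integer sum $d$. Lay half-open intervals of lengths $p_g$ end to end on $[0,d)$, and select those containing one of $U,U+1,\dots,U+d-1$, where $U$ is uniform on $[0,1)$. This selects exactly $d$ distinct groups, and it selects group $g$ with probability $p_g$.

In the **basic system** every worker always holds a task. It starts with $s$ dummies whose ages are iid with density $\bar F$. Let $\Lambda=\sum_gq_g$, and call the state **balanced** if

$$
\max_g q_g\le\Lambda/k. \tag{4}
$$

- In a balanced state, events occur at rate $\Lambda/k$. At an event we select $k$ groups with probabilities $p_g=kq_g/\Lambda$. Each selected group loses a task, and a job is launched on the $k$ freed workers.
- In an unbalanced state, each task ends on its own at its hazard rate and is replaced by a new dummy.

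In both cases group $g$ loses tasks with intensity $q_g$, so this is a coupled system. Each individual task ends with intensity $h$ at its own age. Each worker therefore follows a stationary renewal process of rate one, and $\mathsf E\Lambda(t)=s$.

Suppose the state is unbalanced with probability at most $\beta$ at every time. Since $\Lambda\le s\bar h$, the mean launch rate is at least $s(1-\bar h\beta)/k$. Lemmas 1 and 4 give

$$
\varrho^*\ge1-\bar h\beta. \tag{5}
$$

### D. Stability with Exponential Tasks

**Theorem 1.** *For exponential tasks, $\varrho^*=1$ if and only if $s\ge k^2$. For $s\le k^2$,*

$$
\varrho^*\le\frac{k^2(s-1)}{(k^2-1)\,s}, \tag{6}
$$

*with equality whenever $k^2-k+1\le s\le k^2$.*

*Proof.* Here $h\equiv1$, so in the basic system $\Lambda=s$ and $q_g\le k$. If $s\ge k^2$, every state is balanced, and (5) gives $\varrho^*=1$.

For the upper bound, the shortest task of job $j$ has slack at least $t_{j+1}-t_j-X_{j,1}$. Sum over $j$, and use Lemma 2 and $\mathsf EX_{j,1}=1/k$. This gives $s\tau-k\ge\tau-1/k$, that is,

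$$
\tau\ge\frac{k^2-1}{k(s-1)}. \tag{7}
$$

This is equivalent to (6), whose right side is below one exactly when $s<k^2$.

It remains to attain (7) for $k^2-k+1\le s\le k^2$. Put

$$\nu=\frac{s-k}{k-1}\in[k-1,k].$$

We build a coupled system with two phases. It starts in phase A with one job and $s-k$ dummies.

*Phase A.* All workers are busy, the newest job has $k$ tasks, and every other group has at most $k-1$. There are two kinds of event.

- At rate $\nu$, the newest job loses a task together with $k-1$ other groups, selected with probabilities $r_g/\nu$. These are at most one and sum to $(s-k)/\nu=k-1$. A job is launched, and phase A begins again.
- At rate $k-\nu$, the newest job alone loses a task, and phase B begins.

*Phase B.* One worker is idle, and every group has at most $k-1$ tasks. At rate $\nu+1=(s-1)/(k-1)$, we select $k-1$ groups with probabilities $r_g/(\nu+1)$. These are again at most one and sum to $k-1$. Each selected group loses a task, so $k$ workers are free. A job is launched, and phase A begins.

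In both phases every group loses tasks at rate $r_g$. The times between launches are iid with mean

$$\frac1k+\frac{k-\nu}{k}\cdot\frac1{\nu+1}=\frac{k+1}{k(\nu+1)}=\frac{k^2-1}{k(s-1)}.$$

Lemma 4 gives equality in (7). ∎

The positive part extends to hybrid workloads such as those in [1]. Suppose the job types are iid, the tasks are exponential, and every barrier job has at most $\sqrt s$ tasks. Treat non-barrier jobs as collections of one-task jobs, which a greedy schedule serves without loss. Within each batch, run the jobs of each width consecutively. Each width wastes $o(N)$ time per batch in expectation, so every utilization below one can be stabilized.

### E. Stability with Other Task Distributions

**Theorem 2.**

1. *If $F$ is continuous and $s<k(k+1)/2$, then $\varrho^*<1$.*
2. *If $F$ is uniform on $[0,2]$ and $s=k(k+1)/2$, then $\varrho^*=1$.*
3. *If $0<\underline h\le h\le\bar h<\infty$ and $s\ge k+k(k-1)\bar h/\underline h$, then $\varrho^*=1$.*

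*Proof.* 1) Let $K=k(k+1)/2$. A job whose spans are all different has $S_j\ge K$. By Lemma 2, at least $(1-s/K)n$ jobs have two tasks with the same span. The shorter of the two has slack at least $\Delta_j=\min_i(X_{j,i+1}-X_{j,i})$. Since $F$ is continuous, there is a $\delta>0$ with $\mathsf P(\Delta_j<\delta)<(1-s/K)/2$. Hence $w\ge\delta(1-s/K)/2>0$.

2) We adapt the pairing of complementary items from bin packing. Let $U_0,\dots,U_k$ be iid uniform on $[0,2)$, and label the workers by the pairs $\{i,j\}\subset\{0,\dots,k\}$. At each time $U_i+2l$, for $0\le l<L$, launch a job on the $k$ workers whose labels contain $i$. Give its task on worker $\{i,j\}$ the size $(U_j-U_i)\bmod2$.

Each task then ends exactly when its worker is next needed. Given $U_i$, the $k$ sizes are iid uniform, so this is a template. It has $(k+1)L$ jobs and makespan at most $2L+2$. Letting $L\to\infty$ in Lemma 3 gives $\tau\le2/(k+1)=k/s$.

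3) In the basic system, every group satisfies

$$(k-1)q_g\le k(k-1)\bar h\le(s-k)\underline h\le\Lambda-q_g .$$

This is (4), so (5) applies with $\beta=0$. ∎

Part 3 covers all finite mixtures of exponentials, including the bimodal task distributions simulated in [1].

## III. Stability of Large Systems

We now fix $F$ and let $k$ and $s$ grow. A large job of age $a$ loses tasks at a rate close to $kf(a)$. Comparing the peak of this rate with the launch rate $s/k$ predicts a threshold at $s=k^2\|f\|_\infty$.

### A. The Threshold for General Task Densities

**Theorem 3.** *Let $F$ have mean one, density $f$ and bounded hazard rate. Let $k\to\infty$ with $s/k^2\to\sigma\in(0,\infty)$. There is a constant $c=c(F,\sigma)>0$ such that, for all large $k$:*

1. *if $\sigma>\|f\|_\infty$, then $I^*\le e^{-ck}$;*
2. *if $\sigma<\|f\|_\infty$, then $ck\le I^*\le k-1$.*

For the first part we show that the basic system is rarely unbalanced. Its workers are dependent, but at most $k$ of them renew at any instant. This gives the concentration of $s/k$ independent variables.

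**Lemma 5.** *In the basic system, for all $t\ge0$ and $\delta>0$,*

$$\mathsf P\big(\Lambda(t)\le(1-\delta)s\big)\le\exp\Big(-\frac{2\delta^2s}{k\bar h^2}\Big).$$

*Proof.* Let $a_i(v)$ be the age of the task on worker $i$ at time $v$, and let $\mathcal F_v$ be the entire past. For $\theta>0$ and $0\le v\le t$ define

$$M_i(v)=\mathsf E\big[e^{-\theta h(a_i(t))}\mid\mathcal F_v\big],\qquad Z(v)=\prod_{i=1}^sM_i(v)^{1/k}.$$

Each $M_i$ is a martingale with values in $[e^{-\theta\bar h},1]$. The renewal intensity of worker $i$ depends only on its own age, so $M_i(v)$ is a function of $v$ and $a_i(v)$. Conditioning on the next renewal shows that $M_i$ is absolutely continuous between renewals of worker $i$. Thus the $M_i$ have finite variation, and at most $k$ of them jump at once.

With $\xi_i=\Delta M_i(v)/M_i(v-)$, the change of variables formula reads

$$dZ(v)=\frac{Z(v-)}{k}\sum_i\frac{dM_i(v)}{M_i(v-)}+Z(v-)\Big[\prod_i(1+\xi_i)^{1/k}-1-\frac1k\sum_i\xi_i\Big].$$

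The first term is a martingale increment. At most $k$ of the $\xi_i$ are nonzero, so the bracket is nonpositive by the inequality of arithmetic and geometric means. Hence $Z$ is a supermartingale.

The initial ages are independent, and $h(a_1(t))$ lies in $[0,\bar h]$ with mean one. Jensen's inequality and Hoeffding's lemma give

$$\mathsf Ee^{-\theta\Lambda(t)/k}\le\mathsf EZ(0)\le\big(\mathsf Ee^{-\theta h(a_1(t))}\big)^{s/k}\le\exp\Big(\frac sk\Big(-\theta+\frac{\theta^2\bar h^2}{8}\Big)\Big).$$

Apply Markov's inequality with $\theta=4\delta/\bar h^2$. ∎

*Proof of Theorem 3, part 1.* Choose $\delta>0$ with $(1-\delta)\sigma>\|f\|_\infty+\delta$. For large $k$, an unbalanced state has either $\Lambda\le(1-\delta)s$ or a group with $q_g>k(\|f\|_\infty+\delta)$. Such a group is not a dummy, since a dummy has $q_g\le\bar h$.

By Lemma 4, given the past at a job's launch, the number $R(a)$ of its tasks running at age $a$ is binomial with parameters $k$ and $\bar F(a)$. Put $x=k\delta/\bar h$, which exceeds one for large $k$. For almost every $a$, the inequality $R(a)h(a)>k(\|f\|_\infty+\delta)$ implies $R(a)>k\bar F(a)+x$. We take a union bound over one surviving task and apply Hoeffding's inequality to the others:

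$$\mathsf P\big(R(a)>k\bar F(a)+x\big)\le k\bar F(a)\,e^{-2(x-1)^2/k}.$$

Launches have intensity at most $s\bar h/k$, and $\int_0^\infty\bar F=1$. Integrating over launch times and adding Lemma 5, we may take

$$\beta=\exp\Big(-\frac{2\delta^2s}{k\bar h^2}\Big)+s\bar h\,e^{-2(x-1)^2/k}$$

in (5). Both terms are exponentially small in $k$, and so is $I^*\le s\bar h\beta$. ∎

For the second part we must rule out a scheduler that bunches its launches where the earlier jobs lose tasks fastest. We use Wiener's theorem [18, Ch. 9]: the translates of $G\in L^1(\mathbb R)$ span a dense subspace of $L^1(\mathbb R)$ if the Fourier transform of $G$ has no zero.

The theorem applies to $G=\bar F\,\mathbf 1_{[0,\infty)}$. Its transform is one at zero and $(\varphi(\omega)-1)/(i\omega)$ elsewhere, where $\varphi$ is the characteristic function of $F$. Since $F$ has a density, $|\varphi(\omega)|<1$ for $\omega\ne0$.

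*Proof of Theorem 3, part 2.* Since $\sigma<\|f\|_\infty$, there are $0\le a<b$ with $F(b)-F(a)>\sigma(b-a)$. Choose $\delta\in(0,1)$ and $\gamma>0$ such that, with $p=\sigma(b-a+\delta)$,

$$\bar F(\delta)>\tfrac12,\qquad F(b)-F(a)>p+4\gamma .$$

Put $\eta=\gamma\delta/(28\sigma)$. We work with the optimal schedule of Section II-B. All estimates hold for sufficiently large $k$ and then, almost surely, for sufficiently large $n$.

*Step 1: launches are evenly spread at most times.* Let $R_j(y)$ be the number of tasks of job $j$ longer than $y$ if $y\ge0$, and zero otherwise. The number of busy workers at time $t$ is $\sum_jR_j(t-t_j)$. Its $L^1$ distance from $s\mathbf 1_{[0,C_n]}$ is $(w+o(1))n$. With $\epsilon_k=\mathsf E\|R_j/k-G\|_1$, it follows that

$$
\Big\|\sum_jG(\cdot-t_j)-\frac sk\mathbf 1_{[0,C_n]}\Big\|_1\le\Big(\frac wk+\epsilon_k+o(1)\Big)n. \tag{8}
$$

As $k\to\infty$, we have $w/k\to0$ by (2), and $\epsilon_k\to0$ by dominated convergence.

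Let $\chi=\mathbf 1_{[-b-\delta,-a]}$. Then $L(t)=\sum_j\chi(t-t_j)$ counts the launches in $[t+a,t+b+\delta]$. By Wiener's theorem there are finitely many real numbers $\alpha_l,u_l$, not depending on $k$, with

$$\Big\|\chi-\sum_l\alpha_lG(\cdot-u_l)\Big\|_1\le\eta .$$

In particular $\sum_l\alpha_l\le b-a+\delta+\eta$. Define $\Phi(t)=\frac sk\sum_l\alpha_l\mathbf 1_{[0,C_n]}(t-u_l)$. By (8), $\|L-\Phi\|_1\le2\eta n$.

Outside a set of measure at most $4\max_l|u_l|$, the function $\Phi$ equals either zero or $\frac sk\sum_l\alpha_l\le(p+\gamma)k$. So the set $\Gamma=\{t:L(t)>(p+2\gamma)k\}$ has measure

$$
|\Gamma|\le\frac{3\eta n}{\gamma k}. \tag{9}
$$

*Step 2: many jobs see too few launches.* Call a job *typical* if it has at least $k/2$ tasks longer than $\delta$ and at least $(p+3\gamma)k+1$ tasks with size in $(a,b]$. At least $3n/4$ jobs are typical. Call job $j$ *crowded* if more than $(p+2\gamma)k$ launches lie in $[t_j+a,t_j+b]$. In that case $[t_j-\delta,t_j]\subset\Gamma$.

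A time $t$ lies in $[t_j-\delta,t_j]$ for at most $2s/k$ typical jobs, because each of them has at least $k/2$ tasks running at time $t+\delta$. By (9), the number of crowded typical jobs is at most

$$\frac{2s}{k}\cdot\frac{|\Gamma|}{\delta}\le\frac{7\sigma\eta}{\gamma\delta}\,n=\frac n4 .$$

So at least $n/2$ jobs are typical and not crowded.

*Step 3: these jobs create slack.* Take such a job $j$. Two consecutive task sizes $x<x'$ in $(a,b]$ have different spans only if a launch lies in $[t_j+x,t_j+x')$. These intervals are disjoint, so at least $\gamma k$ consecutive pairs have equal spans. In each of these pairs the shorter task has slack at least $x'-x$.

For $\zeta>0$, the expected number of pairs of tasks in a job whose sizes differ by less than $\zeta/k$ is at most $\zeta\|f\|_\infty k$. Discard those pairs and take $\zeta=\gamma/(4\|f\|_\infty)$. Lemma 2 gives

$$w\ge\frac\zeta k\Big(\frac{\gamma k}{2}-\zeta\|f\|_\infty k\Big)=\frac{\gamma^2}{16\|f\|_\infty}.$$

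By (2), $I^*=w/\tau\ge w(s-k+1)/k\ge ck$. The upper bound is in Lemma 1. ∎

### B. Far Below the Threshold

For exponential tasks the benefit of knowing the sizes disappears, to first order, when $k\ll s\ll k^2$.

**Theorem 4.** *Let the tasks be exponential, and let $k\to\infty$ with $k=o(s)$ and $s=o(k^2)$. Then*

$$I^*\sim s(1-\varrho_{\rm FCFS})\sim k/2 .$$

*Proof.* By (1), $w\le\sum_{i<k}i/(s-i)\sim k^2/(2s)=o(k)$. Since $I^*=sw/(k+w)$, it suffices to prove $w\ge(1-o(1))k^2/(2s)$.

In each job, partition the tasks into *clusters* of equal span. A cluster consists of consecutive order statistics. Let $m$ be its size, $z$ its total slack, and $r$ the number of the job's tasks in this or later clusters. The $i$th cluster has span at least $i$. So if job $j$ has $c_j$ clusters,

$$\frac{c_j^2}{2}\le\sum_{\text{clusters of }j}r\le S_j .$$

By Lemma 2 and the Cauchy–Schwarz inequality, the whole schedule has $\sum r\le sn$ and at most $n\sqrt{2s}$ clusters.

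By Rényi's representation, the time during which a job has $r$ tasks running is $E_r/r$, where $E_1,\dots,E_k$ are iid exponential with mean one. In a cluster with parameters $r$ and $m$, exactly $i$ tasks have ended while the job has $r-i$ tasks running. Therefore

$$z\ge\sum_{i=1}^{m-1}\frac{iE_{r-i}}{r-i}\ge\frac{Y_{r,m}}{r},\qquad Y_{r,m}=\sum_{i=1}^{m-1}iE_{r-i}.$$

Fix $\eta\in(0,1)$, and for each job and each $r\le k$ let

$$D_r=\max_{1\le m\le r}\big((1-\eta)m-\sqrt{2Y_{r,m}}\big)^+ .$$

The variable $Y_{r,m}$ has mean $m(m-1)/2$. Its terms are independent and nonnegative, and their second moments sum to at most $m^3$. Chernoff's bound gives $\mathsf P(Y_{r,m}\le\mathsf EY_{r,m}-y)\le e^{-y^2/(2m^3)}$ for $y\ge0$. Hence

$$\mathsf ED_r^2\le\sum_mm^2\,\mathsf P\big(2Y_{r,m}<(1-\eta)^2m^2\big)\le K_\eta$$

for a finite constant $K_\eta$ depending only on $\eta$.

Every cluster satisfies $(1-\eta)m\le\sqrt{2rz}+D_r$, and different clusters of one job have different $r$. Sum over all clusters, apply the Cauchy–Schwarz inequality to both terms, divide by $n$, and let $n\to\infty$:

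$$(1-\eta)k\le\sqrt{2sw}+\big(K_\eta k\sqrt{2s}\big)^{1/2}.$$

The last term is $o(k)$ because $s=o(k^2)$. Letting $\eta\to0$ completes the proof. ∎

## IV. Performance Bounds for Size-Aware Systems

A scheduler can fit jobs together only if it has many to choose from. We measure this by the mean backlog

$$\bar B=\limsup_{n\to\infty}\frac1n\sum_{j=1}^nB_j .$$

In this section the tasks are exponential.

### A. A Lower Bound for All Policies

**Theorem 5.** *For exponential tasks, every policy and every $\varrho\in(0,1)$, almost surely*

$$
1+\bar B\ \ge\ e^{-(k+1)}\binom{s-1}{k-1}^{-1}\Big(\frac{\varrho}{1-\varrho}\Big)^{k-1}. \tag{10}
$$

*Proof.* We show that a short queue allows few launch orders, and that each order is unlikely to waste little time. Put $v=s/\lambda-k=k(1-\varrho)/\varrho$, fix $q>0$, and consider the event $\bar B<q$.

Order jobs $1,\dots,n$ by launch time, breaking ties by index and placing jobs that are never launched last. If $i<j$ and $j$ precedes $i$ in this order, then $i$ is waiting when $j$ arrives. So for large $n$ the order has at most $qn$ inversions. An order is determined by its inversion table, and hence the number of such orders is at most

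$$\binom{n+\lfloor qn\rfloor}{n}\le\big(e(1+q)\big)^n .$$

Also $B_n\le q$ for infinitely many $n$. The schedule in (3) can be chosen to keep the launch order. By (G), along these $n$ the greedy schedule for that order has makespan at most $n/\lambda+o(n)$. Its total idle time is then at most $(v+o(1))n$.

Now fix any order in advance. The jobs are iid in this order. From launch $\lfloor s/k\rfloor+1$ onward, the greedy schedule leaves all workers busy after each launch. By memorylessness, the idle worker times between subsequent launches are iid copies of $\sum_{i=1}^{k-1}iE_i/(s-i)$, with $E_i$ iid exponential of mean one. Their Laplace transform is

$$\psi(\theta)=\prod_{i=1}^{k-1}\Big(1+\frac{\theta i}{s-i}\Big)^{-1}\le\binom{s-1}{k-1}\theta^{1-k}.$$

The probability that the total idle time is at most $v'n$ is therefore at most $e^{\theta v'n}\psi(\theta)^{n-\lfloor s/k\rfloor-1}$.

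Suppose $e(1+q)e^{\theta v}\psi(\theta)<1$. Then the same holds with some $v'>v$ in place of $v$. A union bound over the orders and the Borel–Cantelli lemma show that $\mathsf P(\bar B<q)=0$. Thus $1+\bar B\ge e^{-1-\theta v}/\psi(\theta)$ almost surely. Taking $\theta=(k-1)/v$ and using $(1-1/k)^{k-1}\ge1/e$ gives (10). ∎

### B. An Upper Bound for the Batch Policy

We use the following case of Fournier and Guillin [19, Thm. 1]. If a law on $\mathbb R^k$, $k\ge2$, has all moments finite, its expected $W_1$ distance from the empirical law of $M$ iid samples is $O(M^{-1/k}\log(1+M))$.

**Theorem 6.** *Let the tasks be exponential, and fix $k$ and $s\ge k^2$. With a suitable batch size, the batch policy has $\bar B\le(1-\varrho)^{-k-o(1)}$ as $\varrho\to1$.*

*Proof.* The basic system is always balanced and launches jobs in a Poisson process of rate $s/k$. Its first $N$ jobs have expected makespan at most $Nk/s+H_s$.

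At each launch, a given running task ends with probability $k/s$. Choose $d=O(\log N)$ with $k(1-k/s)^d\le N^{-4}$, and split the $N$ jobs into classes by their index modulo $d$. When a job is launched, the earlier jobs of its class have all ended, except with probability at most $N^{-3}$. Jobs that have ended are determined by the past, and the new job is independent of the past by Lemma 4. Each new job thus adds at most $2N^{-3}$ to the total variation distance between its class and an iid sample. The final distance is at most $2N^{-2}$.

Match each class at least cost to an equal number of real jobs. The cost is bounded by the total size of the jobs involved, whose second moment is $O(N^2)$. By the Cauchy–Schwarz inequality, replacing a class by an iid sample changes the expected cost by $O(1)$. Applying [19] to each class, and then (L), gives

$$\mathsf EC_N\le\frac{Nk}{s}+O\big(N^{1-1/k}\log^2N\big).$$

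Let $\varepsilon=1-\varrho$. We can therefore choose $N=\varepsilon^{-k-o(1)}$ with $\mathsf EC_N\le(1+\varepsilon/2)Nk/s$. The mean time between batches is $N/\lambda\ge(1+\varepsilon)Nk/s$, and its variance is $O(N)$. By (L) and the Efron–Stein inequality, $C_N$ also has variance $O(N)$.

Kingman's bound [20] says that the mean wait in a GI/GI/1 queue is at most the sum of the interarrival and service variances, divided by twice the difference of their means. A complete batch thus waits $O(1/\varepsilon)$ on average. Adding the time to collect and run the batch, a job waits $O(N+1/\varepsilon)$ on average. Little's law and the fact that Poisson arrivals see time averages give the same bound for $\bar B$. ∎

### C. Results

Table II evaluates (1) and Theorem 1 for $s=32$, the cluster size in the experiments of [1].

**Table II. Maximum stable utilization with 32 workers and exponential tasks**

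| $k$ | FCFS | Size-aware |
|---|---|---|
| 2 | 0.984 | 1 |
| 4 | 0.952 | 1 |
| 5 | 0.935 | 1 |
| 6 | 0.919 | $279/280\approx0.996$ |

For $k\le5$ all of the lost capacity can be recovered. For $k=6$ more than 95% of it can be recovered, and no policy recovers the rest. The last part of the gain is expensive. For $k=5$ and $\varrho=0.999$, (10) shows that every policy has a mean backlog of more than 78,000 jobs.

## V. Conclusions

We have shown that the capacity lost to a start barrier can depend entirely on the scheduler. With known exponential task sizes, reordering removes the loss exactly when $s\ge k^2$. For task densities with mean one and bounded hazard rate, the loss changes from order $k$ to exponentially small at $s\sim k^2\|f\|_\infty$. For exponential tasks above the threshold, the cost of the barrier reappears in the backlog, whose heavy-traffic exponent lies between $k-1$ and $k$.

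We have not closed the gap between these two exponents, nor found $\varrho^*$ exactly for exponential tasks when $k<s\le k^2-k$. We also leave open whether the exponentially small loss in Theorem 3 is exactly zero for large $k$.
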